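# ASYMPTOTIC NORMALITY OF OPTIMAL SOLUTIONS OF STOCHASTIC PROGRAMS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This note gives an elementary, self-contained proof of the asymptotic normality theorem of Dupačová and Wets for constrained, nonsmooth stochastic programs. Their conditions on the subgradients and the Hessian are kept or weakened. Consistency is proved directly from weak convergence, tightness, identification on a compact set, and a lower Lipschitz bound that is uniform along the sequence. An example shows that this uniformity cannot be dropped. Under their moment conditions of Huber type, a single integral replaces the paving argument that verifies the main hypothesis.

## INTRODUCTION

The result in question is Theorem 4.8 of Dupačová and Wets (1987); see also the journal version (1988). A label such as DW 4.8 refers to the 1987 paper or, for Section 3, to its first part (1986). No result of those papers is used below. Section 1 contains the whole proof. Section 2 and the Appendix concern the hypotheses and are not needed for it.

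## 1 CONSISTENCY, ASYMPTOTIC NORMALITY

The printed proof of DW 4.8 is brief, but it takes consistency from the epi-convergence theory of the first part. It also discards a remainder $o(\|x^\nu-x^*\|)$ after multiplying by $\sqrt\nu$, which needs justification. The standard treatment first proves the rate $\nu^{-1/2}$ and then linearizes; see Huber (1967), Pakes and Pollard (1989), and van der Vaart (1998, Theorem 5.21). García Meixide (2026) discusses the same omission in another text. One can also invert the gradient locally and apply the delta method.

The present argument makes three savings.

(i) Consistency follows from one truncation and one inequality, without epi-convergence or subdifferential calculus.

(ii) Normality follows from one chain of equivalences, without a preliminary rate or an inverse function. The same chain absorbs DW 4.9.

(iii) The uniform estimate DW A.4 is obtained without shells, coverings or union bounds.

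The argument in (i) is of the classical kind going back to Wald (1949); Feinberg, Kasyanov and Royset (2022) treat the general epi-convergence question. The estimate behind (ii) is implicit in Huber's proof, and I claim only its arrangement, which saves one step over the textbook proof. The largest saving is (iii), whose antecedents are given in the Appendix.

Let $P$ be a Borel probability measure on a metric space $\Xi$, and let $P^\nu(\cdot,\zeta)$ be random probability measures on $\Xi$, defined over $(Z,\mathcal F,\mu)$. The corresponding expectations are $E$, $E^\nu$ and $E_\mu$. Given $f_0:R^n\times\Xi\to R$ and a nonempty closed set $S\subset R^n$, put

$$F(x)=Ef_0(x,\cdot),\qquad F^\nu(x)=E^\nu f_0(x,\cdot).$$

Let $x^*$ minimize $F$ on $S$, and let $x^\nu$ be a measurable minimizer of $F^\nu$ on $S$. We write $o_\mu(1)$ for a sequence that tends to $0$ in probability.

**ASSUMPTION 1.1** Weak convergence. *For each $x\in S$, $f_0(x,\cdot)$ is continuous. For almost all $\zeta$, $P^\nu\to P$ weakly, and for each $x\in S$ and $\varepsilon>0$ there is a compact $K\subset\Xi$ with*

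$$\int_{\Xi\setminus K}|f_0(x,\xi)|\,Q(d\xi)<\varepsilon\qquad\text{for } Q=P,P^1,P^2,\dots$$

**ASSUMPTION 1.2** Identification.

(i) *Some compact set $D$ contains $x^*$ and, almost surely, every $x^\nu$. It contains no other minimizer of $F$ on $S$.*

(ii) *For almost all $\zeta$, each $x\in S$ has a neighborhood $V$ and a constant $L$ such that*

$$F^\nu(x)\le F^\nu(x')+L\|x-x'\|\qquad\text{for all } x'\in V\cap S\text{ and all }\nu.$$

**ASSUMPTION 1.3** Statistical information. *The random vectors $v^\nu(x^*)$, $v(x^\nu)$, $v_S(x^\nu)$ and the vector $v_S(x^*)$ satisfy*

$$v(x^\nu)=\nabla F(x^\nu)+v_S(x^\nu),\qquad 0=\nabla F(x^*)+v_S(x^*),\tag{1.1}$$

*the first equality holding whenever $x^\nu$ lies in a fixed neighborhood of $x^*$. Moreover:*

(i) $\sqrt\nu\,[v^\nu(x^*)+v(x^\nu)]=o_\mu(1)$;

(ii) $\sqrt\nu\,[v_S(x^\nu)-v_S(x^*)]=o_\mu(1)$;

(iii) *$\sqrt\nu\,v^\nu(x^*)$ converges in distribution to $N(0,\Sigma_1)$;*

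(iv) *$\nabla F$ exists near $x^*$ and has a nonsingular derivative $H$ at $x^*$.*

Assumption 1.3 is DW 4.7, with a weaker condition (iv) and with the factor $\sqrt\nu$ in (iii) that the original proof uses. There $v$ and $v^\nu$ are subgradients of the constrained objectives, and (1.1) is the decomposition that defines $v_S$. We shall not need to know that they are subgradients.

Assumptions 1.1 and 1.2 are the conditions for consistency that DW 4.8 inherits from the first part. Condition 1.2(ii) follows by integrating the Lipschitz bound of DW 4.4 whenever its modulus $\beta$ satisfies $\sup_\nu E^\nu\beta<\infty$ almost surely. This covers a bounded modulus, as in DW 3.4, and also empirical measures with a $P$-summable modulus.

The conditions of the first part are not reprinted in the 1987 paper, and I have restated them from memory. The original proof uses them only to obtain $x^\nu\to x^*$. The second assertion below therefore covers DW 4.8 under any wording of them that gives consistency.

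**THEOREM 1.4** *Under Assumptions 1.1 and 1.2, $x^\nu\to x^*$ almost surely. If $x^\nu\to x^*$ in probability, for this or any other reason, and Assumption 1.3 holds, then*

$$\sqrt\nu\,(x^\nu-x^*)=-H^{-1}\sqrt\nu\,v^\nu(x^*)+o_\mu(1).$$

*In particular, $\sqrt\nu\,(x^\nu-x^*)$ converges in distribution to $N(0,H^{-1}\Sigma_1(H^{-1})^T)$.*

**PROOF** *Consistency.* Fix $\zeta$ outside the exceptional null sets. Given $x\in S$ and $\varepsilon>0$, truncate $f_0(x,\cdot)$ at $\pm\max_K|f_0(x,\cdot)|$. The result is bounded and continuous, and its integrals under $P$ and all $P^\nu$ are within $\varepsilon$ of those of $f_0(x,\cdot)$. Hence $F^\nu(x)\to F(x)$.

Let $\hat x\in S\cap D$ be a cluster point of $x^\nu$. Along a subsequence converging to $\hat x$, eventually

$$F^\nu(\hat x)\le F^\nu(x^\nu)+L\|x^\nu-\hat x\|\le F^\nu(x^*)+L\|x^\nu-\hat x\|.$$

Thus $F(\hat x)\le F(x^*)$, so $\hat x=x^*$. Since $D$ is compact, $x^\nu\to x^*$.

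*Normality.* For sequences of random vectors, write

$$a^\nu\approx b^\nu\qquad\text{if}\qquad\|a^\nu-b^\nu\|=o_\mu(1)\,(1+\|b^\nu\|).$$

The triangle inequality then gives $(1+\|a^\nu\|)/(1+\|b^\nu\|)\to1$ in probability. Either sequence may therefore be used on the right, and $\approx$ is symmetric and transitive. Now

$$H\sqrt\nu\,(x^\nu-x^*)\;\approx\;\sqrt\nu\,[\nabla F(x^\nu)-\nabla F(x^*)]\;\approx\;\sqrt\nu\,v(x^\nu)\;\approx\;-\sqrt\nu\,v^\nu(x^*).\tag{1.2}$$

The first link follows from consistency and 1.3(iv), because $o(\|x-x^*\|)=o(\|H(x-x^*)\|)$. The second is 1.3(ii), by (1.1). The third is 1.3(i).

The last term is bounded in probability by 1.3(iii), so the two ends of (1.2) differ by $o_\mu(1)$. Multiply by $H^{-1}$ and apply Slutsky's theorem. □

Only the third link uses 1.3(i), and that link says exactly that

$$\frac{\|v^\nu(x^*)+v(x^\nu)\|}{\nu^{-1/2}+\|v(x^\nu)\|}=o_\mu(1).\tag{1.3}$$

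So Theorem 1.4 holds with (1.3) in place of 1.3(i). Furthermore, by the symmetry of $\approx$, (1.3) implies 1.3(i) whenever $\sqrt\nu\,v^\nu(x^*)$ is bounded in probability. This proves DW 4.9, whose second-moment hypothesis gives that boundedness.

## 2 THE NEED FOR UNIFORMITY

Read literally, DW 4.4 asks only that $\beta$ be $P$-summable, although its authors describe it as containing DW 3.4. The literal condition cannot replace 1.2(ii), as the following example shows.

**EXAMPLE 2.1** Let $S=R$ and $\Xi=\{0\}\cup\{\pm1/k:k\ge2\}$. Choose a smooth $G:R\to[0,1]$ that vanishes only at $0$, equals $x^2$ near $0$, and satisfies $G'(x)=1-x$ near $1$. For $\xi\ne0$, choose a smooth $\varphi_\xi:R\to[0,1]$ with $\varphi_\xi(1+\xi)=1$, supported within distance $\xi^2/4$ of $1+\xi$. Put $\varphi_0=0$ and

$$f_0(x,\xi)=G(x)+\xi\sin x-3\varphi_\xi(x).$$

This function is bounded and smooth in $x$. It is continuous in $\xi$ because the supports are disjoint.

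Let $\gamma$ be standard normal, and let $\xi_\nu$ be the point of $\Xi\setminus\{0\}$ nearest to $\gamma/\sqrt\nu$, so that $\sqrt\nu\,\xi_\nu\to\gamma$ almost surely. Let $P$ and $P^\nu$ be the unit masses at $0$ and $\xi_\nu$. Then $x^*=0$, Assumption 1.1 holds, and every finite modulus $\beta$ is $P$-summable.

We have $F^\nu(1+\xi_\nu)\le-3/2$, while $F^\nu\ge-1/2$ off the support of $\varphi_{\xi_\nu}$. Hence $x^\nu=1+\xi_\nu+O(\xi_\nu^2)$, and 1.2(i) holds with $D=[0,2]$. Also

$$v^\nu(x^*)=(F^\nu)'(0)=\xi_\nu,\qquad v(x^\nu)=G'(x^\nu)=-\xi_\nu+O(\xi_\nu^2).$$

So Assumption 1.3 holds with $v_S=0$, $H=2$ and $\Sigma_1=1$. Nevertheless $x^\nu\to1\ne x^*$.

## APPENDIX

Dupačová and Wets derive (1.3) from moment conditions by adapting the paving of Huber (1967), an argument that Pollard (1985) recast in terms of bracketing. Here we integrate over the parameter instead. Controlling a supremum by an integral is an old idea, familiar from Sobolev's inequality and from Garsia, Rodemich and Rumsey (1970). I have not seen it applied to Huber's estimate.

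For a locally Lipschitz $h$, the set $\partial h(x)$ is the convex hull of the limits of gradients of $h$ at points tending to $x$ (Clarke (1983)). We use two standard facts. If $\|\nabla h\|\le L$ wherever the gradient exists in a convex open set, then $h$ is $L$-Lipschitz there. The subgradients of an $L$-Lipschitz function have norm at most $L$.

Let $N$ be the open ball of radius $d_0$ about $x^*$. Suppose that each $f_0(\cdot,\xi)$ is locally Lipschitz, and that $F$ and, almost surely, the $F^\nu$ are finite and locally Lipschitz on $N$. Fix selections $v_0(y)\in\partial F(y)$, $v_0^\nu(y)\in\partial F^\nu(y)$ and $u(y,\xi)\in\partial f_0(y,\xi)$, the last equal to the gradient wherever that exists. Put

$$\bar u(y,\xi,d)=\sup_{\|z-y\|\le d}\|u(z,\xi)-u(y,\xi)\|,$$

$$W^\nu(y)=v_0^\nu(y)-v_0^\nu(x^*)-v_0(y)+v_0(x^*).$$

All these functions are taken to be jointly measurable.

**ASSUMPTION A.1** *There are $M>0$ and $\alpha\in(1/2,1]$ such that, for all $y\in N$, $0<d\le d_0$ and $\nu$, with $\bar u=\bar u(y,\cdot,d)$,*

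(i) $E\bar u\le Md$ *and* $E_\mu E^\nu\bar u\le Md$;

(ii) $\operatorname{var}_\mu E^\nu\bar u\le Md\,\nu^{-\alpha}$;

(iii) $E_\mu\|W^\nu(y)\|^2\le M\|y-x^*\|\,\nu^{-\alpha}$.

These are DW A.2 and A.3 for one choice of selections, with uniform constants as in the original proof. The conclusion will cover all subgradients. Define

$$\omega^\nu(x)=\sup\{\|w^\nu-v_0^\nu(x^*)-w+v_0(x^*)\|:\ w^\nu\in\partial F^\nu(x),\ w\in\partial F(x)\}.$$

**LEMMA A.2** *Under Assumption A.1, put $\delta=\nu^{-(\alpha-1/2)/(n+2)}$. For large $\nu$ there is a random variable $T_\nu$ with $E_\mu T_\nu^2\le C\delta^2$ such that, almost surely,*

$$\omega^\nu(x)\le T_\nu\,(\nu^{-1/2}+\|x-x^*\|)\qquad\text{for all } x\in N.$$

*Here and below, $C$ denotes constants depending only on $M$ and $n$.*

**PROOF** Take $x^*=0$ and put $\rho(y)=\nu^{-1/2}+\|y\|$. Let $\nu$ be so large that $\nu^{-1/2}\le d_0$ and $\delta\le1/4$. For $y\in N$, put $d(y)=2\delta\rho(y)$, which is at most $\rho(y)/2\le d_0$, and let $\bar u=\bar u(y,\cdot,d(y))$.

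On the convex open set $\{z\in N:\|z-y\|<d(y)\}$, the function $z\mapsto f_0(z,\xi)-u(y,\xi)\cdot z$ is $\bar u$-Lipschitz. If $E^\nu\bar u<\infty$, this bound shows that $u(y,\cdot)$ is $P^\nu$-summable, and integrating it shows that every subgradient of $F^\nu$ on that set is within $E^\nu\bar u$ of $E^\nu u(y,\cdot)$. The same holds for $F$ and $P$. Thus, for $x\in N$ with $\|x-y\|<d(y)$,

$$\omega^\nu(x)\le\|W^\nu(y)\|+2E^\nu\bar u+2E\bar u\le4Md(y)+R(y),\tag{A.1}$$

where

$$R(y)=\|W^\nu(y)\|+2\,|E^\nu\bar u-E_\mu E^\nu\bar u|.$$

By A.1(ii) and (iii), $E_\mu R(y)^2\le6M\rho(y)\nu^{-\alpha}$. Put

$$I=\int_N\frac{R(y)^2}{\rho(y)^{n+2}}\,dy.$$

Tonelli's theorem and the substitution $y=\nu^{-1/2}z$ give

$$E_\mu I\le6M\nu^{1/2-\alpha}\int_{R^n}\frac{dz}{(1+\|z\|)^{n+1}}=C\delta^{n+2}.$$

Now fix $x\in N$ and let $B=\{y\in N:\|y-x\|<\delta\rho(x)\}$. Since $\delta\rho(x)\le d_0$, the set $B$ contains a ball of radius $\delta\rho(x)/2$. For $y\in B$ we have $\rho(x)/2\le\rho(y)\le2\rho(x)$, so $\|x-y\|<d(y)$ and (A.1) applies.

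Choose $y\in B$ at which the integrand of $I$ does not exceed its mean over $B$. Then

$$R(y)^2\le\frac{(2\rho(x))^{n+2}\,I}{\operatorname{vol}B}\le C\rho(x)^2\delta^{-n}I.$$

By (A.1), the assertion holds with $T_\nu=16M\delta+C(\delta^{-n}I)^{1/2}$. □

Under DW A.1, the denominator in DW A.4 is at least a constant multiple of $\nu^{-1/2}+\|x-x^*\|$. Lemma A.2 therefore gives DW A.4, together with a rate. For normality, DW A.1 is not needed.

**COROLLARY A.3** *Suppose that $x^\nu\to x^*$ in probability, and that Assumption A.1, the equalities (1.1) and conditions 1.3(ii)–(iv) hold. Suppose also that the vectors in Assumption 1.3 are those of the optimality conditions:*

$$-v_S(x^\nu)\in\partial F^\nu(x^\nu),\qquad v^\nu(x^*)=v_0^\nu(x^*)+v_S(x^*).$$

*Then 1.3(i) holds, and so do the expansion and the normal limit of Theorem 1.4.*

**PROOF** Since $\nabla F$ is continuous at $x^*$, we have $v_0(x^*)=\nabla F(x^*)=-v_S(x^*)$. Take $w^\nu=-v_S(x^\nu)$ and $w=\nabla F(x^\nu)$ in the definition of $\omega^\nu$. With probability tending to one,

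$$\sqrt\nu\,\|v^\nu(x^*)+v(x^\nu)\|\le\sqrt\nu\,\omega^\nu(x^\nu)\le T_\nu\,(1+\sqrt\nu\,\|x^\nu-x^*\|).$$

The first two links of (1.2) do not use 1.3(i). They show that

$$\frac{1+\sqrt\nu\,\|x^\nu-x^*\|}{1+\sqrt\nu\,\|v(x^\nu)\|}$$

is bounded in probability. Since $T_\nu=o_\mu(1)$, condition (1.3) follows, and with it 1.3(i). □
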